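\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\defn}{\stackrel{\Delta}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\PCL}{P_{\mathrm{CL}}}
\newcommand{\PTS}{P_{\mathrm{TS}}}

\begin{document}

\title{Statistical Classification via Predictive Distributions: Matching Non-Asymptotic Bounds for Every Family of Homogeneous Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the classification of a test sequence of length $n$ among $M$ unknown i.i.d.\ sources on a finite alphabet, each represented by a training sequence of length $N$. The sources are homogeneous, that is, within a factor $B$ of a common reference distribution. Otherwise they come from an arbitrary family that treats the classes symmetrically. We show that the minimax error exponent is $\min\{N,n\}$ times the mean squared distance between the predictive distributions of two sources under a least favorable prior. The bounds hold at all lengths. They match up to a prefactor $4M$ and up to factors, depending only on $B$, in the exponent and in the lengths. For two sources and $\alpha=N/n\geq1$, it follows that the classification error is, in the same sense, the $\alpha$-th root of the error of two-sample testing. This law fails without homogeneity. If the family is also centered at the reference distribution, the exponent is given by a quadratic minimization over the possible differences of the sources.
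\end{abstract}

\section{Introduction}

When $M$ sources are known, the error of deciding which one produced a test sequence is governed by their pairwise distances. In statistical classification the sources are seen only through labeled training sequences, and one would like to know what replaces these distances. For a fixed alphabet and growing lengths, the problem was studied by Ziv \cite{Ziv} and Gutman \cite{Gutman}, with second order refinements in \cite{Zhou}.

Af\c{s}er \cite{Afser} obtained bounds at finite lengths by using the empirical distributions of the training sequences as the nominal distributions of the robust test of Devroye, Gy\"orfi and Lugosi \cite{Devroye}. The leading term of his first exponent is of order $\min\{N,n\}$ times a squared distance between the nominal distributions, and a term proportional to the alphabet size is subtracted from it. As noted there, these bounds are not tight in general.

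Matching bounds are available for particular families. Kelly et al.\ \cite{Kelly} and Huang and Meyn \cite{Huang} treated large alphabet sources whose probabilities are comparable to uniform ones. Gerber and Polyanskiy \cite{GP} found the trade-off between $N$ and $n$ for discrete distributions, smooth densities and Gaussian ellipsoids, and suggested that their findings may reflect a universal law. The dependence on the error probability for these families is given in \cite{GHP}, and discrete distributions with unequal training lengths are treated in \cite{KPS}. Jia and Polyanskiy \cite{JP} then showed that the trade-off has a different shape for Gaussian $\ell_p$ bodies with $p<2$. Thus no single expression in the lengths and a dimension covers all families. Classification is also known to be equivalent to two-sample testing when $n\geq N$, while the two sample complexities differ when $n<N$ \cite{GP}.

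The contributions of this paper concern every family of homogeneous sources that is closed under relabeling of the classes. All statements hold up to constants that depend only on the homogeneity parameter.
\begin{itemize}
\item The minimax error exponent is $\min\{N,n\}$ times a squared distance between nominal distributions, provided that these are the Bayes predictive distributions under a least favorable prior (Theorem~\ref{thm:main}). No convexity, smoothness or particular notion of separation is assumed, and the alphabet size does not appear.
\item For two sources and $n\leq N$, classification with error $\delta$ is equivalent to two-sample testing with error $\delta^{N/n}$ (Corollary~\ref{cor:root}). This supplies the missing half of the equivalence in \cite{GP} for such families. For any $M$, the error can be reduced as if by independent repetitions while the same training data are reused (Corollary~\ref{cor:reuse}).
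\item For two sources, $n\leq N$ and centered families, which include all centrally symmetric convex ones, the exponent depends only on inner products between the possible differences of the sources (Theorem~\ref{thm:energy}).
\end{itemize}

Two of our tools are adapted from earlier work. The first is the less noisy order of channels and its tensorization \cite{KM,PW,MP}. The second is reverse hypercontractivity \cite{MOS}, which was introduced into converse proofs in \cite{LVV}. We use it to reweight a prior. This idea is taken from \cite{Blocks}, where it relates affinities to second moments in Gaussian detection with a simple null hypothesis.

Section~\ref{sec:pre} defines the problem and the nominal distributions. Section~\ref{sec:main} derives the bounds, examines the role of the training length and turns to large alphabets. Section~\ref{sec:end} concludes. The propositions are proved in the Appendix.

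\section{Preliminaries}\label{sec:pre}

\subsection{Statistical Distances}

Fix a finite alphabet $\X$ and a positive distribution $R$ on it. For real functions on $\X$ let
\begin{align}
\langle f,g\rangle\defn\sum_{a\in\X}\frac{f(a)g(a)}{R(a)},\qquad \|f\|^2\defn\langle f,f\rangle .
\end{align}
We write $V(P,Q)$ for total variation, $D(P\|Q)$ for relative entropy in nats, and $A(P,Q)=\sum\sqrt{PQ}$ for the affinity. We will use the standard inequalities \cite[Ch.~2]{Tsybakov}
\begin{gather}
\tfrac12e^{-D(P\|Q)}\leq\sum\min\{P,Q\}\leq A(P,Q),\label{eq:overlap}\\
A(P,Q)^{-2}\leq e^{D(P\|Q)}\leq\sum P^2/Q.\label{eq:renyi}
\end{gather}
In particular, $D(P\|R)\leq\|P-R\|^2$.

A distribution $P$ is \emph{$b$-homogeneous} if $R/b\leq P\leq bR$. These distributions form a convex set. Any two of them satisfy $4V(P,Q)^2\leq\|P-Q\|^2\leq2b$ and
\begin{align}
\frac{\|P-Q\|^2}{2b}\leq D(P\|Q)\leq b\|P-Q\|^2.\label{eq:KL}
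\end{align}
The left inequality follows from $p\ln(p/q)-p+q\geq(p-q)^2/(2\max\{p,q\})$, and the right one from \eqref{eq:renyi}.

\subsection{Multiple Classification Problem}

Let $M\geq2$ and $B\geq2$ be integers. A \emph{family} $\F$ is a nonempty set of tuples $\theta=(P_1,\dots,P_M)$ of $B$-homogeneous distributions that is closed under permutations of the $M$ entries. It contains all that is known about the sources, including how they are separated.

For an unknown $\theta\in\F$ we observe $N\geq1$ training symbols from each $P_i$, and $n\geq1$ test symbols. Under hypothesis $\Hyp_i$ the test symbols come from $P_i$. All symbols are independent. Allowing randomized classifiers, let
\begin{align}
\PCL(N,n)\defn\inf_{\text{classifiers}}\ \sup_{\theta\in\F,\ i}\ \Pr{}_\theta[\text{error}\mid\Hyp_i].
\end{align}
Throughout the paper,
\begin{align}
\alpha\defn N/n,\quad m\defn\min\{N,n\},\quad K\defn1200B^5.
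\end{align}

For $M=2$ we also consider two-sample testing with two sequences of length $N$. Under the null hypothesis both come from the same source, which may be any source occurring in $\F$. Under the alternative they come from a pair in $\F$. Let $\PTS(N)$ be the minimax value of the larger of the two error probabilities. Comparing the test sequence with the second training sequence shows that
\begin{align}
\PCL(N,N)\leq\PTS(N).\label{eq:CLTS}
\end{align}

\subsection{Nominal Distributions}

All priors in this paper are finitely supported. Draw $\theta$ from a prior $\pi$ on $\F$. Let $Y$ consist of $N+n$ symbols from $P_1$ and $N$ symbols from each other source. These are the data under $\Hyp_1$, with the label of the test sequence disclosed. As nominal distributions we take $T_i=\E[P_i\mid Y]$, the predictive distribution of one more symbol from source $i$. Define
\begin{align}
G_\pi(N,n)&\defn\E\|T_1-T_2\|^2,\\
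G(N,n)&\defn\inf_\pi G_\pi(N,n).
\end{align}
We call $G$ the \emph{predictive separation} of $\F$. Non-integer arguments are rounded down, and we abbreviate $G(N)=G(N,0)$ and $G_\pi(N)=G_\pi(N,0)$. By Jensen's inequality, additional observations cannot decrease $\E\|T_1-T_2\|^2$. Hence
\begin{align}
G(N)\leq G(N,n)\leq G(2N)\quad\text{if } n\leq N.\label{eq:mono}
\end{align}

Write $f=P_1-P_2$. Since the posterior mean minimizes the squared error, the minimax theorem gives
\begin{align}
G(N,n)=\max_{\hat f}\ \inf_{\theta\in\F}\ \E_\theta\big[\|f\|^2-\|f-\hat f(Y)\|^2\big].\label{eq:dual}
\end{align}
Thus $G$ measures by how much an estimator of $f$ can uniformly improve on the estimate $0$. Any prior bounds $G$ from above, and any estimator bounds it from below.

\section{Classification via Predictive Distributions}\label{sec:main}

\subsection{Upper and Lower Bounds}

The predictive separation is an average that concerns a single future symbol. To pass from it to a large deviation bound for a whole sequence, we need two tools. The first one exchanges symbols of one kind for symbols of another. Below, $\mu W$ is the output law of a channel $W$ under the prior $\mu$.

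\begin{proposition}\label{prop:compare}
Let $W_0,W,W'$ be channels from a finite parameter set to finite alphabets, with conditionally independent outputs. Suppose that $\kappa\geq1$ and
\begin{align}
D(\mu W\|\mu'W)\leq\kappa D(\mu W'\|\mu'W')\label{eq:kappa}
\end{align}
for all priors $\mu,\mu'$. Let $W^\kappa$ output the result of $W$ with probability $1/\kappa$, and an erasure otherwise. Then passing from the observation $(W_0,W')$ to $(W_0,W^\kappa)$ increases neither
\begin{enumerate}
\item[(i)] the relative entropy between the laws of the observation under two priors, nor
\item[(ii)] $\E\|\E[f\mid\text{observation}]\|^2$, for any prior and any vector-valued function $f$ of the parameter.
\end{enumerate}
\end{proposition}

Because $W_0$ is arbitrary, any number of symbols can be exchanged one at a time.

The second tool deals with rare events. An affinity may be carried by atypical data, about which an average such as $G$ says nothing. After adding noise, this effect can be absorbed into the prior.

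\begin{proposition}\label{prop:reweight}
For each $\theta$, let $Q_\theta$ be a product of $L$ distributions that are $b$-homogeneous. Let $H=\E_\pi Q_\theta$, and let $H'$ be any positive distribution on $\X^L$. Let the channel $\Sm$ independently keep each symbol with probability $\rho=1/(2b)$, and otherwise replace it by a draw from $R$. Then there is a prior $\tilde\pi$ with the same support as $\pi$ such that $\tilde H=\E_{\tilde\pi}Q_\theta$ satisfies
\begin{align}
\sum_{y}\frac{(\tilde H\Sm)(y)^2}{(H'\Sm)(y)}\leq A(H,H')^{-2}.\label{eq:reweight}
\end{align}
\end{proposition}

Under $\Hyp_2$, a test symbol and a training symbol of class 2 have the same predictive distribution, whatever the prior. Under $\Hyp_1$ their predictive distributions are $T_1$ and $T_2$. Each such pair of symbols therefore adds order $\|T_1-T_2\|^2$ to the relative entropy between the hypotheses, and there are $m$ pairs. Proposition~\ref{prop:reweight} turns this observation into an error bound.

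\begin{proposition}\label{prop:upper}
For every family,
\begin{align}
\PCL(N,n)\leq Me^{-\frac mKG(N/K,\,n/K)}.
\end{align}
If $M=2$, then also $\PTS(N)\leq2e^{-\frac NKG(N/K)}$.
\end{proposition}

For the converse, the difficulty is that a Bayes classifier evaluates the test sequence under a wrong posterior as well as the right one, and $G$ controls only the latter. We avoid this by exchanging the symbols whose source depends on the hypothesis for those of an auxiliary source, which equals $R$ under $\Hyp_2$.

\begin{proposition}\label{prop:lower}
For every family,
\begin{align}
\PCL(N,n)\geq\tfrac14e^{-66Bm\,G(KN,Kn)}.
\end{align}
\end{proposition}

Together, Propositions~\ref{prop:upper} and \ref{prop:lower} give our main result.

\begin{theorem}\label{thm:main}
Let $\F$ be any family of $B$-homogeneous sources that is closed under permutations of the classes. For all $N,n\geq1$,
\begin{align}
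\tfrac14e^{-Km\,G(KN,Kn)}\leq\PCL(N,n)\leq Me^{-\frac mKG(N/K,\,n/K)}.
\end{align}
\end{theorem}

The exponent has the form found in \cite{Afser}, namely $m$ times a squared distance between nominal distributions. With predictive nominals this form is also necessary, and the cost of the alphabet is contained in $G$.

\subsection{Effect of the Training Length}

Let $n\leq N$. By \eqref{eq:mono}, Theorem~\ref{thm:main} gives
\begin{align}
\tfrac14e^{-KnG(2KN)}\leq\PCL(N,n)\leq Me^{-\frac nKG(N/K)}.\label{eq:short}
\end{align}
The exponent thus factors into the test length and a function of the training length. For $M=2$, \eqref{eq:CLTS} and Proposition~\ref{prop:upper} show that the same function governs two-sample testing:
\begin{align}
\tfrac14e^{-KNG(2KN)}\leq\PTS(N)\leq2e^{-\frac NKG(N/K)}.\label{eq:TS}
\end{align}

We now eliminate $G$. The right side of \eqref{eq:TS} at length $2K^2N$ gives
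\begin{align*}
e^{-KnG(2KN)}\geq\big(\PTS(2K^2N)/2\big)^{1/(2\alpha)}.
\end{align*}
Its left side at length $N'=\lfloor N/(2K^2)\rfloor$, with $\PTS(0)=1/2$, gives
\begin{align*}
e^{-\frac nKG(N/K)}\leq\big(4\PTS(N')\big)^{2/\alpha}.
\end{align*}
Substituting both in \eqref{eq:short} yields the following.

\begin{corollary}\label{cor:root}
For every family with $M=2$ and every $\alpha\geq1$,
\begin{align}
\tfrac16\PTS(2K^2N)^{1/\alpha}\leq\PCL(N,n)\leq32\,\PTS(N')^{1/\alpha}.
\end{align}
\end{corollary}

The whole trade-off between $N$, $n$ and the error probability, for $n\leq N$, is therefore determined by the single curve $\PTS$. Each family has its own curve, which is why the trade-offs can have different shapes.

Applying the right side of \eqref{eq:short} at the lengths $(2K^2N,2K^2\ell n)$ and its left side at $(N,n)$ gives a second consequence.

\begin{corollary}\label{cor:reuse}
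For every family and every integer $1\leq\ell\leq\alpha$,
\begin{align}
\PCL(2K^2N,2K^2\ell n)\leq M\big(4\PCL(N,n)\big)^{2\ell}.
\end{align}
\end{corollary}

A majority vote over $\ell$ repetitions would need $\ell$ times as much training data. Here the training length does not depend on $\ell$.

Homogeneity cannot be dropped from these corollaries. Let the alphabet consist of the pairs $(j,\sigma)\in\{1,\dots,k\}\times\{\pm1\}$ and of one key symbol for each $\xi\in\{\pm1\}^k$. Let $Q_\xi$ emit the key of $\xi$ with probability $z/N$, and otherwise emit $(j,\xi_j)$ with $j$ uniform. Consider the pairs $(Q_\xi,Q_{-\xi})$. One key in the training data identifies both sources, and their supports are disjoint, so $\PCL(N,1)\leq e^{-2z}$.

Now give all three sequences length $CN$ and let $\xi$ be uniform. If no key occurs and no $j$ is repeated, the two hypotheses are equally likely. The probability of this event tends to $e^{-3Cz}$ as $k\to\infty$ and then $N\to\infty$. Hence, for large $k$ and $N$,
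\begin{align*}
\PTS(CN)\geq\PCL(CN,CN)\geq\tfrac14e^{-3Cz}.
\end{align*}
For large $z$ and $\alpha=\ell=N\to\infty$, this contradicts Corollary~\ref{cor:reuse} and the left inequality of Corollary~\ref{cor:root}, whatever fixed constants are used in them.

\subsection{Large Alphabet Case}

Suppose first that $V(P_i,P_j)\geq\varepsilon$ for $i\neq j$ throughout $\F$, so that $\|f\|^2\geq4\varepsilon^2$. With $t$ training symbols per class, the difference of the empirical distributions is unbiased for $f$ and has mean squared error at most $v=2B|\X|/t$. Multiplying it by $4\varepsilon^2/(4\varepsilon^2+v)$ and using \eqref{eq:dual} gives
\begin{align}
G(t)\geq\frac{8t\varepsilon^4}{2t\varepsilon^2+B|\X|}.
\end{align}
For $N\geq K$, Theorem~\ref{thm:main} converts this variance calculation into an exponent of order $m\min\{\varepsilon^2,N\varepsilon^4/|\X|\}$. This recovers the known order for total variation separation \cite{Huang,GHP}, and the sub-quadratic growth of the alphabet permitted in \cite{Kelly}.

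For a large class of families, $G$ can be evaluated without any reference to data. Let $f$ and $g$ be independent copies of $P_1-P_2$ under $\pi$, and define
\begin{align}
\Lambda(t)\defn\inf_\pi\ \ln\E\,e^{t\langle f,g\rangle}.\label{eq:Lambda}
\end{align}
The expectation is the one that appears in Ingster's second moment method \cite{IS}. It is a convex quadratic function of the prior. By Jensen's inequality, $\Lambda\geq0$ and $\Lambda(t)/t$ is nondecreasing. Also $\Lambda(t)\leq2Bt$.

Call a family with $M=2$ \emph{centered} if $(R+f/2,R-f/2)\in\F$ whenever $f=P_1-P_2$ for a pair in $\F$. For example, take any convex set of homogeneous distributions that is symmetric about $R$. Its pairs at distance at least $\varepsilon$, in any norm, form a centered family.

\begin{proposition}\label{prop:energy}
For every family and every integer $t\geq1$,
\begin{align}
tG(t)\geq\Lambda\big(t/(512B^2)\big)-\ln2.
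\end{align}
If the family is centered, then $tG(t)\leq8B\Lambda(t)$.
\end{proposition}

We substitute these bounds in \eqref{eq:short}. On the left, $KnG(2KN)\leq4B\Lambda(2KN)/\alpha\leq\Lambda(K^2N)/\alpha$. On the right, take $t=\lfloor N/K\rfloor$. If $N\geq K$, then $\frac nKG(t)\geq tG(t)/\alpha$ and $t/(512B^2)\geq N/K^2$. If $N<K$, then $\Lambda(N/K^2)\leq1$ and the upper bound below is trivial.

\begin{theorem}\label{thm:energy}
For every centered family and every $\alpha\geq1$,
\begin{align}
\tfrac14e^{-\Lambda(K^2N)/\alpha}\leq\PCL(N,n)\leq2Me^{-\Lambda(N/K^2)/\alpha}.
\end{align}
The upper bound holds for every family and every $M$.
\end{theorem}

As an example, consider sources that differ on a small, unknown part of the alphabet. Let $\X=\{1,\dots,k\}\times\{\pm1\}$, let $R$ be uniform, and let $0<\beta\leq1$. Let $\F$ consist of all $2$-homogeneous pairs with
\begin{align*}
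P_1(j,\sigma)-P_2(j,\sigma)=\beta\sigma\xi_j/(2k),
\end{align*}
where $\xi\in\{0,\pm1\}^k$ has exactly $s$ nonzero entries. This family is centered, and $\langle f,g\rangle=\frac{\beta^2}{k}\sum_j\xi_j\xi'_j$. By convexity and symmetry, a uniform $\xi$ attains \eqref{eq:Lambda}. With $u=\cosh(t\beta^2/k)-1$,
\begin{align*}
e^{\Lambda(t)}=\sum_{j=0}^s\binom sj u^j\,\frac{s(s-1)\cdots(s-j+1)}{k(k-1)\cdots(k-j+1)}.
\end{align*}
The fraction lies between $(s/(ek))^j$ and $(s/k)^j$, so $\Lambda(t)$ is within a factor $e$ of $s\ln(1+us/k)$. For $\alpha\geq1$ the exponent is therefore
\begin{align}
\frac s\alpha\ln\Big(1+\frac sk\Big(\cosh\frac{N\beta^2}{k}-1\Big)\Big),
\end{align}
up to universal factors in front and in $N$. For $s=k$ this is of order $n\min\{\beta^2,N\beta^4/k\}$. For $s\ll k$ it also has an intermediate range, $1\ll N\beta^2/k\ll\ln(k/s)$, in which the exponent itself grows exponentially with the training length. Gaussian versions of sparse classification are studied in \cite{IPT}.

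\section{Concluding Remarks}\label{sec:end}

For homogeneous sources, we have reduced the finite-length error exponent of classification to a mean squared prediction problem, for every family that is symmetric in the classes. The same quantity governs two-sample testing, and for centered families it is given by a quadratic program.

The constants are large and were not optimized, so the bounds describe orders of growth rather than numerical performance. The classifier comes from the minimax theorem and is not claimed to be efficient. The prefactor $M$ results from a union bound and is not matched by the converse. For general sources, the example with key symbols shows that a formula must also account for the probability that the training data miss a rare but decisive symbol.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:compare}}

The erasure does not depend on the parameter, so
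\begin{align*}
D(\mu W^\kappa\|\mu'W^\kappa)=\tfrac1\kappa D(\mu W\|\mu'W)\leq D(\mu W'\|\mu'W').
\end{align*}
Apply this to the two posteriors given the output of $W_0$. The chain rule then gives (i).

For (ii), we may treat each coordinate of $f$ separately and subtract its mean. Apply (i) to the priors $(1+\eta f)\pi$ and $\pi$. For an observation $O$ the likelihood ratio is $1+\eta\E[f|O]$, so the relative entropy is $\frac{\eta^2}2\E(\E[f|O])^2+o(\eta^2)$. Letting $\eta\to0$ gives (ii).

\subsection{Proof of Proposition \ref{prop:reweight}}

Let $X\sim Q_\theta$, and let $Y$ be the output of $\Sm$ on $X$. We first show that for nonnegative $u$ and $v$,
\begin{align}
\E_\theta[u(X)^2v(Y)^2]\geq(\E_\theta u(X))^2(\E_\theta v(Y))^2.\label{eq:rhc}
\end{align}

Let $L=1$. The joint law is at least $(1-\rho)Q_\theta\times R$, and the law of $Y$ is at most $(1-\rho+\rho b)R\leq2(1-\rho)R$. The joint law is therefore an equal mixture of the product of its marginals and of another coupling of them. Normalize $u$ and $v$ to have mean one, and let $\tau$ be the product of their standard deviations. Under the product law, $\E[u^2v^2]\geq(1+\tau)^2$. Under the other coupling, $\E[u^2v^2]\geq(\E[uv])^2\geq(1-\tau)_+^2$. The average of these two bounds is at least one, which proves \eqref{eq:rhc} for $L=1$. For general $L$, apply this case to the last coordinate given the others, and use induction.

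Now let $u=\sqrt{H'/H}$ and $w(\theta)=\E_\theta u(X)$. Then $a\defn\E_\pi w=A(H,H')$. Put $\tilde\pi=w\pi/a$. By \eqref{eq:rhc} and Jensen's inequality,
\begin{align*}
\sum_y(H'\Sm)(y)v(y)^2&=\E_\pi\E_\theta[u(X)^2v(Y)^2]\\
&\geq\big(\E_\pi[w(\theta)\E_\theta v(Y)]\big)^2\\
&=a^2\Big(\sum_y(\tilde H\Sm)(y)v(y)\Big)^2.
\end{align*}
The choice $v=\tilde H\Sm/H'\Sm$ gives \eqref{eq:reweight}.

\subsection{Proof of Proposition \ref{prop:upper}}

If $m<576B^4\ln M$, then $G\leq2B$ makes the bound exceed one. Assume that $m\geq576B^4\ln M$.

Let $H$ be the law of all the data under $\Hyp_1$ and a prior $\pi$. Let $H'$ be their law under $\Hyp_2$ and a prior $\pi'$. We will show that
\begin{align}
\ln\frac1{A(H,H')}\geq\frac{m}{256B^3}\,G(N/K,n/K).\label{eq:aff}
\end{align}
This suffices. The data take finitely many values, so by the minimax theorem some test between $\Hyp_1$ and $\Hyp_2$ has worst-case errors whose sum is $\sup_{\pi,\pi'}\sum\min\{H,H'\}$. By \eqref{eq:overlap}, this is at most $\sup A(H,H')$. By symmetry such a test exists for each pair of classes. Choose the class that wins all of its $M-1$ comparisons, if there is one, and apply the union bound.

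\emph{Step 1: reweighting.} Apply Proposition~\ref{prop:reweight} with $b=B$ and $\rho=1/(2B)$. By \eqref{eq:renyi},
\begin{align}
D(\tilde H\Sm\|H'\Sm)\leq2\ln\frac1{A(H,H')}.\label{eq:step1}
\end{align}
From now on, expectations are under $\tilde\pi$ and $\Hyp_1$. We call the outputs of $\Sm$ noisy symbols.

\emph{Step 2: pairing.} Let $r=\lceil m/2\rceil$. Set aside $r$ pairs, each made of one noisy test symbol and one noisy training symbol of class 2. Reveal all other noisy symbols first, calling them $Y_0$, and then reveal the pairs one at a time.

Condition on everything revealed before a given pair, and let $T_1,T_2$ be the posterior means of $P_1,P_2$. Under $\tilde H\Sm$, the two symbols have marginals $U_i=\rho T_i+(1-\rho)R$, $i=1,2$. Under $H'\Sm$ they have a common marginal $U$. All three distributions are $B$-homogeneous. By data processing, \eqref{eq:KL} and the triangle inequality, the conditional relative entropy of the pair is at least
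\begin{align*}
\max_{i=1,2}D(U_i\|U)\geq\frac{\|U_1-U_2\|^2}{8B}=\frac{\|T_1-T_2\|^2}{32B^3}.
\end{align*}
The chain rule and Jensen's inequality give
\begin{align}
D(\tilde H\Sm\|H'\Sm)\geq\frac{r}{32B^3}\,\E\|\E[f\mid Y_0]\|^2.\label{eq:step2}
\end{align}

\emph{Step 3: removing the noise.} Let $W$ output a symbol from $P_i$, and let $W'$ output its noisy version. By \eqref{eq:KL}, condition \eqref{eq:kappa} holds with $\kappa=2B^2/\rho^2=8B^4$. By Proposition~\ref{prop:compare}(ii), the expectation in \eqref{eq:step2} does not increase if every symbol in $Y_0$ is replaced by a clean symbol that survives with probability $1/\kappa$.

The observation $Y_0$ contains at least $N/3$ symbols of each training sequence and at least $n/3$ test symbols. The numbers of survivors are thus binomial, with means at least $N/(24B^4)$ and $n/(24B^4)$. By the Chernoff bound, each falls below half its mean with probability at most $e^{-m/(192B^4)}\leq M^{-3}$. Hence, with probability at least $1-(M+1)M^{-3}\geq1/2$, at least $N/K$ symbols survive in every training sequence and at least $n/K$ in the test sequence. The erasure pattern is independent of $\theta$, so
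\begin{align*}
\E\|\E[f\mid Y_0]\|^2\geq\tfrac12G_{\tilde\pi}(N/K,n/K)\geq\tfrac12G(N/K,n/K).
\end{align*}
Combining this with \eqref{eq:step1} and \eqref{eq:step2} proves \eqref{eq:aff}.

For two-sample testing, let $H$ and $H'$ be mixtures over the alternative and over the null hypothesis. Take $m=N$, and form each pair from one symbol of each sequence. The two symbols again have a common marginal under $H'\Sm$. The same three steps, without a test sequence, give the second claim.

\subsection{Proof of Proposition \ref{prop:lower}}

Fix a prior $\pi$ and draw $\theta$ from it. For $h\in\{1,2\}$ we define a law $H_h$ of the data under which $\Hyp_h$ is true.

If $n\leq N$, the training sources are $\theta$ and the test source is $P_h$. If $n>N$, the training sources are $(P_h,P_{3-h},P_3,\dots,P_M)\in\F$ and the test source is $P_1$. In both cases at most two sequences have a source that depends on $h$, and each has length $m$. We call them the switching sequences. By \eqref{eq:overlap},
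\begin{align}
\PCL(N,n)\geq\tfrac14e^{-D(H_1\|H_2)}.\label{eq:BH}
\end{align}

\emph{Step 1: an auxiliary source.} Let $\lambda=1/(4B)$. Define $Z=R+\lambda f$ if $h=1$, and $Z=R$ if $h=2$. This is a $2$-homogeneous distribution, and
\begin{align}
P_h=P_2+\frac{Z-R}\lambda,\qquad P_{3-h}=P_1-\frac{Z-R}\lambda.\label{eq:linear}
\end{align}
Take $(\theta,h)$ as the parameter. Let $W'$ output a triple of independent symbols from $P_1$, $P_2$ and $Z$.

For two priors on the parameter, let $d$ be the relative entropy between the laws of the triple. Write $\partial P$ for the difference between the two prior means of a source $P$. By data processing and \eqref{eq:KL}, $\|\partial P_i\|^2\leq2Bd$ for $i=1,2$, and $\|\partial Z\|^2\leq4d$. By \eqref{eq:linear} and \eqref{eq:KL}, the relative entropy for one symbol of a switching sequence is at most
\begin{align*}
2B(2Bd+4d/\lambda^2)\leq132B^3d.
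\end{align*}
Thus \eqref{eq:kappa} holds with $\kappa=132B^3$.

Let $H_h^*$ be the law of the non-switching sequences together with $L=2\kappa m$ triples. By Proposition~\ref{prop:compare}(i), we can exchange $\kappa m$ triples for each switching sequence. The number of symbols that survive in such a sequence is binomial with integer mean $m$, so it is at least $m$ with probability at least $1/2$ \cite{KB}. Averaging over the erasure pattern gives
\begin{align}
D(H_1\|H_2)\leq4D(H_1^*\|H_2^*).\label{eq:four}
\end{align}

\emph{Step 2: the chain rule.} The symbols that do not come from $Z$ have the same joint law for both values of $h$. Reveal them first. Given any past, the next symbol from $Z$ has law $R$ if $h=2$, and law $R+\lambda\E[f\mid\text{past}]$ if $h=1$. Therefore
\begin{align}
D(H_1^*\|H_2^*)\leq L\lambda^2\,\E\|\E[f\mid Y^*]\|^2,\label{eq:chain}
\end{align}
where $Y^*$ is the whole observation under $h=1$.

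\emph{Step 3: removing the auxiliary source.} Now take $\theta$ as the parameter. Let $W$ output a symbol from $R+\lambda f$, and let $W'$ output a pair of symbols from $P_1$ and $P_2$. If $d$ is the relative entropy for $W'$, then by \eqref{eq:KL} the relative entropy for $W$ is at most
\begin{align}
2\lambda^2\|\partial P_1-\partial P_2\|^2\leq16B\lambda^2d\leq d.\label{eq:one}
\end{align}
So Proposition~\ref{prop:compare}(ii) applies with $\kappa=1$. The expectation in \eqref{eq:chain} does not decrease if each symbol from $Z$ is replaced by such a pair.

The resulting observation has at most $\max\{N,n\}+2L\leq KN+Kn$ symbols from $P_1$, and at most $N+2L\leq KN$ from each other source. The expectation is thus at most $G_\pi(KN,Kn)$. Since $4L\lambda^2=66Bm$, the claim follows from \eqref{eq:BH}, \eqref{eq:four} and \eqref{eq:chain} by taking the infimum over $\pi$.

\subsection{Proof of Proposition \ref{prop:energy}}

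Fix $\pi$, and let $H=\E_\pi(R+\lambda f)^{\otimes t}$ with $\lambda=1/(4B)$. The chain rule, \eqref{eq:one} and Proposition~\ref{prop:compare}(ii) give
\begin{align*}
D(H\|R^{\otimes t})\leq t\lambda^2G_\pi(t)\leq tG_\pi(t).
\end{align*}
Apply Proposition~\ref{prop:reweight} with $b=2$ and $H'=R^{\otimes t}$, noting that $H'\Sm=H'$. The left side of \eqref{eq:reweight} equals $\E(1+x)^t$, where $x=\langle f,g\rangle/(256B^2)$ and $f,g$ are independent under $\tilde\pi$. By \eqref{eq:renyi}, the right side is at most $e^{tG_\pi(t)}$. Since $|x|\leq1$, we have $e^{tx/2}\leq1+(1+x)^t$. Hence $\E e^{tx/2}\leq2e^{tG_\pi(t)}$, which proves the first claim.

Now let $\F$ be centered. Given a prior, replace each pair by $(R+f/2,R-f/2)$, and call the new prior $\pi$. The law of $f$ is unchanged. Let $H$ be the law of $2t$ rounds, each consisting of one symbol from each source. By \eqref{eq:renyi},
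\begin{align*}
D(H\|R^{\otimes4t})\leq\ln\E\big(1+\tfrac14\langle f,g\rangle\big)^{4t}\leq\ln\E\,e^{t\langle f,g\rangle}.
\end{align*}
On the other hand, $T_1-T_2=2(T_1-R)$. By \eqref{eq:KL}, each of the last $t$ rounds therefore contributes at least
\begin{align*}
\E D(T_1\|R)\geq\frac{\E\|T_1-T_2\|^2}{8B}\geq\frac{G(t)}{8B}
\end{align*}
to the chain rule. Taking the infimum over the prior proves the second claim.

\end{document}
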